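\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{example}[theorem]{\bf Example}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newcommand{\nrm}[1]{|\!|\!|{#1}|\!|\!|}
\newcommand{\C}{\mathbb C}
\newcommand{\Sb}{\mathbb S}
\newcommand{\Pb}{\mathrm P}
\newcommand{\Lb}{\mathrm L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\ $\blacksquare$\medskip}

\begin{document}

\title{Structured backward errors of whole spectra of\\ $T$-palindromic matrix polynomials}
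\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We determine, up to constant factors, the structured backward error of a complete list of approximate eigenvalues of a regular complex $T$-palindromic or $T$-anti-palindromic matrix polynomial $\Pb$. The list is assumed to be close to the spectrum and invariant under $\lambda\mapsto1/\lambda$. The degree, size and Jordan structure of $\Pb$ are arbitrary, and the constants depend on $\Pb$. We deduce that if such a list has unstructured backward error $\eps$, then its structured backward error is $O(\eps^{1/2})$. The best exponent is one of $\frac12,\frac23,\frac34,\ldots$ or $1$, and we read it off from the partial multiplicities at $\pm1$. We also find the exponent with which each structured strong linearization transmits structured errors. For a certain $T$-anti-palindromic quadratic, every $T$-palindromic or $T$-anti-palindromic strong linearization turns a generic structured error of size $\eps$ into a structured backward error of order $\eps^{1/2}$.

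\vskip 2ex\noindent{\bf Keywords.} Structured backward error, strong backward stability, palindromic matrix polynomial, Jordan structure, structured linearization

\vskip 2ex\noindent{\bf AMS subject classification (2020):} 65F15, 15A18, 15A22, 47A55.

\section{Introduction}

An $n\times n$ complex matrix polynomial $\Pb(\lambda)=\sum_{j=0}^m\lambda^jA_j$, $m\ge1$, is regular if its determinant is not identically zero. Its spectrum $\spec(\Pb)$ is then a multiset of $mn$ points of $\C\cup\{\infty\}$, in which $\infty$ has multiplicity $mn-\deg\det\Pb$. The polynomial is $T$-palindromic if $A_j^T=A_{m-j}$ for all $j$, and $T$-anti-palindromic if $A_j^T=-A_{m-j}$ for all $j$. We write $\Sb_p$ and $\Sb_{ap}$ for these two spaces and $\Sb$ for either of them. A multiset is called {\it symmetric} if it is invariant under $\lambda\mapsto1/\lambda$. The spectrum of a regular $\Pb\in\Sb$ is symmetric, and retaining this property is a main purpose of structured linearizations and algorithms \cite{good}.

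Suppose that an algorithm returns a symmetric multiset $\Omega$ of $mn$ points. With $\nrm{\Pb}:=(\sum_j\|A_j\|_2^2)^{1/2}$, its backward error and structured backward error are
\begin{align*}
\eta(\Omega,\Pb)&:=\inf\{\nrm{\Delta\Pb}:\ \spec(\Pb+\Delta\Pb)=\Omega\},\\
\eta^\Sb(\Omega,\Pb)&:=\inf\{\nrm{\Delta\Pb}:\ \spec(\Pb+\Delta\Pb)=\Omega,\ \Delta\Pb\in\Sb\},
\end{align*}
where $\deg\Delta\Pb\le m$ and $\Pb+\Delta\Pb$ is regular. Backward stability asks that $\eta$ be of the order of the rounding errors. Strong backward stability \cite{bunch} asks the same of $\eta^\Sb$.

Adhikari \cite{adh} studied the structured backward error of one approximate eigenpair of $\Pb$ and used it to choose between palindromic and anti-palindromic linearizations. See \cite{aa,llw} for related results, and \cite{bkms} for one approximate eigenvalue. In these analyses each eigenvalue has its own perturbation. In this paper a single perturbation has to account for all the eigenvalues, and we answer two questions in that setting. How large can $\eta^\Sb$ be when $\eta$ is small and the eigensymmetry is exact? Which structured linearizations keep $\eta^\Sb$ small?

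Fix a regular $\Pb\in\Sb$. Theorem~\ref{main} determines $\eta^\Sb(\Omega,\Pb)$ up to constant factors for all symmetric $\Omega$ near $\spec(\Pb)$. The formula involves only $\Omega$, the space $\Sb$ and the Jordan structure of $\Pb$. From it we obtain the sharp estimate
\[
\eta(\Omega,\Pb)\le\eta^\Sb(\Omega,\Pb)\le C\,\eta(\Omega,\Pb)^{\alpha(\Pb)},\qquad
\alpha(\Pb)\in\{\tfrac12,\tfrac23,\tfrac34,\ldots\}\cup\{1\},
\]
with an explicit exponent (Theorem~\ref{holder}). Thus backward stability and eigensymmetry together do not give strong backward stability. However, for fixed $\Pb$, asymptotically at most half of the digits are lost, no matter how large or numerous the Jordan blocks are. Nothing is lost in the exponent for $T$-palindromic polynomials of even degree. The constants depend on $\Pb$, and Theorem~\ref{nonunif} shows that the linear bound is not uniform in $\Pb$ even for $T$-palindromic quadratics.

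For odd degree, Dopico, P\'erez and Van Dooren \cite{dpv} proved, with explicit constants, that small structured perturbations of structured block Kronecker pencils are linearizations of nearby structured polynomials. Theorem~\ref{lin} is asymptotic, but it covers every degree and every structured strong linearization of a regular $\Pb$, however constructed. It yields a quadratic that has strong linearizations of both structures, all of which lose half of the digits (Corollary~\ref{none}).

Several ingredients have predecessors. The weights in our formula come from the Newton diagram in Lidskii's perturbation theory \cite{mbo}; see \cite{kpm} for structured perturbations. That theory starts with a perturbation and finds the eigenvalues, and we need the opposite direction. The unstructured distance to a polynomial with specified eigenvalues is studied in \cite{km}.

The obstruction behind the fractional exponents is that certain edge polynomials of the Newton diagram are perfect squares. For power series perturbations of nilpotent elements of orthogonal Lie algebras this phenomenon appears in the work of Spaltenstein \cite{spa}, Chacaltana and Distler \cite{cd}, Baraglia and Kamgarpour \cite{bk}, and Balasubramanian et al.\ \cite{bddp}. We determine by how much a perturbation of a given norm may violate these identities. We then prove that every symmetric spectrum within this tolerance and the Newton bounds is attained by a structured perturbation of comparable norm, for every Jordan structure. The proof rests on a dimension count, whose counterparts for general linear and symplectic Lie algebras are the null-cone theorems of Panyushev, Premet and Yakimova \cite{ppy} and of Yakimova \cite{yak}.

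Section~\ref{sec:local} reduces the problem to one eigenvalue at a time. Section~\ref{sec:be} derives the formula and the exponents, and section~\ref{sec:lin} treats linearizations. The dimension count is in the appendix.

\section{Eigensymmetry and local forms}\label{sec:local}

From now on $\Pb\in\Sb$ is regular. The letters $c,C$ and the symbols $O(\cdot)$ and $\asymp$ refer to positive constants that may depend on $\Pb$; in particular $f\asymp h$ means $cf\le h\le Cf$. We put $J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $M^\sharp(z):=M(-z)^T$. The leading $j\times j$ submatrix of $M$ is denoted by $M_{[j]}$.

Let $\sigma=1$ for $\Sb_p$ and $\sigma=-1$ for $\Sb_{ap}$. For a polynomial $E$ of degree at most $m$ put $\widetilde E(\lambda):=\sigma\lambda^mE(1/\lambda)^T$, so that $\Sb=\{E:\widetilde E=E\}$. At each $\mu\in\C\cup\{\infty\}$ we use a local variable $z$ and a local expression $E_\mu$:
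\[
\begin{array}{lll}
z=\lambda-\mu,&E_\mu(z):=E(\mu+z),&\mu\notin\{1,-1,\infty\},\\[2pt]
z=1/\lambda,&E_\mu(z):=z^mE(1/z),&\mu=\infty,\\[2pt]
z=\frac{\lambda-\mu}{\lambda+\mu},&E_\mu(z):=(1-z)^mE\big(\mu\frac{1+z}{1-z}\big),&\mu=\pm1.
\end{array}
\]
For $\mu=\pm1$ the map $\lambda\mapsto1/\lambda$ becomes $z\mapsto-z$, and
\[
(\widetilde E)_\mu=\kappa E_\mu^\sharp,\qquad\kappa:=\sigma\mu^m.
\]
Hence $\Pb_\mu^\sharp=\kappa\Pb_\mu$. We call $\mu=\pm1$ a {\it symmetric point} if $\kappa=1$ and a {\it skew point} if $\kappa=-1$; see Table~\ref{tab:skew}. At these points a matrix function $F$ is called {\it structured} if $F^\sharp=\kappa F$.

\begin{table}[h]
\begin{center}\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}\hline
$\Sb$&$m$ odd&$m$ even\\\hline\hline
$T$-palindromic&$-1$&none\\\hline
$T$-anti-palindromic&$1$&$1,\,-1$\\\hline
\end{tabular}
\caption{\label{tab:skew}The skew points.}
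\end{center}
\end{table}

Let $\mu$ be an eigenvalue with partial multiplicities $k_1\ge\cdots\ge k_g\ge1$. Suppressing $\mu$ from the notation, we set
\[
s_j:=k_{j+1}+\cdots+k_g\quad(0\le j\le g),\qquad N:=s_0,\qquad Z:=\diag(z^{k_1},\ldots,z^{k_g}).
\]
The following normal form is standard. The pairing of partial multiplicities that it implies can be found in \cite{smith}.

\begin{lemma}\label{normal}
There are matrices $U,V$, analytic and invertible near $z=0$, such that $V\Pb_\mu U=D\oplus D_0$. Here $D_0$ is constant and invertible, and $D=\Pi Z$ with $\Pi$ constant. If $\mu\ne\pm1$ then $\Pi=I$. If $\mu=\pm1$ then $V=U^\sharp$, and $D$ is a direct sum of single blocks $z^k$ with $(-1)^k=\kappa$ and double blocks $z^kJ$ with $(-1)^k=-\kappa$.
\end{lemma}

\pf For $\mu\ne\pm1$ this is the local Smith form. For $\mu=\pm1$ write $\Pb_\mu=z^kB$ with $B(0)\ne0$, so that $B^\sharp=(-1)^k\kappa B$. A constant congruence gives $B(0)=B_0\oplus0$, where $B_0$ is $I$ or $J\oplus\cdots\oplus J$ according to this sign. Block elimination by $\sharp$-congruence then gives $B=B_1\oplus B_2$ with $B_1(0)=B_0$. The matrix $W:=(B_0^{-1}B_1)^{-1/2}$, defined by the binomial series, satisfies $W^\sharp=B_0WB_0^{-1}$. Therefore $W^\sharp B_1W=B_0$. Repeat the argument with $z^kB_2$, and reorder the blocks at the end.\eproof

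Let $\cA$ be the Banach algebra of power series $f=\sum f_iz^i$ with $\|f\|:=\sum|f_i|R^i<\infty$. For matrices we replace $|f_i|$ by the spectral norm. We fix $R>0$ so small that the discs $|z|\le R$ around distinct eigenvalues are disjoint and all the matrices $U^{\pm1},V^{\pm1}$ have entries in $\cA$.

If $\Omega$ is near $\spec(\Pb)$, then exactly $N$ of its points are near $\mu$. Their local coordinates are the roots of the {\it cluster polynomial}
\[
q_\mu(z)=\sum_{i=0}^Nc_iz^i,\qquad c_N=1.
\]
If $\Omega$ is symmetric and $\mu=\pm1$, then $q_\mu$ has the parity of $N$, that is, $q_\mu(-z)=(-1)^Nq_\mu(z)$.

We need Weierstrass preparation with a bound. Let $F\in\cA^{g\times g}$ be small and $f:=\det(D+F)=z^N+O(\|F\|)$. Let $\mathcal T$ be the bounded operator $\sum y_iz^i\mapsto\sum y_{i+N}z^i$. The equation $v+\mathcal T(v(f-z^N))=1$ is solved by a Neumann series, and its solution satisfies
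\begin{equation}\label{weier}
\|v-1\|=O(\|F\|),\qquad q:=vf\ \text{is a monic polynomial of degree }N.
\end{equation}
The roots of $q$ are exactly the zeros of $f$ in $|z|\le R$. We say that $F$ {\it realizes} $q$.

We also use the Lyusternik--Graves theorem \cite{dr}. If $\Phi$ is a continuously differentiable map between Banach spaces and $\Phi'(0)$ is onto, then for all $x$ near $0$ and $y$ near $\Phi(0)$ there is $x'$ with
\begin{equation}\label{lg}
\Phi(x')=y,\qquad\|x'-x\|\le C\|y-\Phi(x)\|.
\end{equation}
The next lemma is a versality statement in the sense of Arnold \cite{arn}.

\begin{lemma}\label{local}
The following hold for $\Omega$ near $\spec(\Pb)$ and all small $\delta>0$.
\begin{itemize}
\item[(a)] If $\Omega=\spec(\Pb+\Delta\Pb)$ and $\nrm{\Delta\Pb}\le\delta$, then each $q_\mu$ is realized by some $F_\mu$ with $\|F_\mu\|\le C\delta$. If $\Delta\Pb\in\Sb$, then $F_\mu$ can be taken structured for $\mu=\pm1$.
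\item[(b)] If each $q_\mu$ is realized by some $F_\mu$ with $\|F_\mu\|\le\delta$, then $\eta(\Omega,\Pb)\le C\delta$.
\item[(c)] If in (b) $\Omega$ is symmetric and $F_\mu$ is structured for $\mu=\pm1$, then $\eta^\Sb(\Omega,\Pb)\le C\delta$.
\end{itemize}
\end{lemma}

\pf (a) Partition $Y:=V(\Delta\Pb)_\mu U$ like $D\oplus D_0$, and take the Schur complement correction $F_\mu:=Y_{11}-Y_{12}(D_0+Y_{22})^{-1}Y_{21}$. It is structured when $Y$ is.

(b) Send a vector polynomial $x$ of degree at most $m$ to the classes of the $x_\mu$ in $\bigoplus_\mu\cA^n/\Pb_\mu\cA^n$, where $\mu$ runs over the distinct eigenvalues. The target has dimension $mn$. If $x$ is in the kernel, then $\Pb^{-1}x$ has no pole in $\C\cup\{\infty\}$ and is constant. So the kernel has dimension at most $n$. As the domain has dimension $(m+1)n$, the map is onto. Applying this column by column, we see that
\[
\Phi\big(E,(X_\mu)_\mu\big):=\big((\Pb+E)_\mu(I+X_\mu)\big)_\mu,\qquad\deg E\le m,\quad X_\mu\in\cA^{n\times n},
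\]
has a surjective derivative at $0$. Use (\ref{lg}) with $x=0$ and
\begin{equation}\label{target}
y_\mu:=V^{-1}\big((D+F_\mu)\oplus D_0\big)U^{-1}.
\end{equation}
We obtain $E=O(\delta)$ such that all $mn$ points of $\Omega$, counted with multiplicity, are eigenvalues of $\Pb+E$.

(c) Let $\cM$ contain one eigenvalue from each set $\{\mu,1/\mu\}$. Consider
\[
\Phi^\Sb\big(E,(X_\mu,X'_\mu)_{\mu\in\cM}\big):=\big((I+X'_\mu)(\Pb+E)_\mu(I+X_\mu)\big)_{\mu\in\cM},\qquad E\in\Sb.
\]
For $\mu=\pm1$ we impose $X'_\mu=X_\mu^\sharp$ and take the structured matrices as the target space.

To see that the derivative at $0$ is onto, let $(Y_\mu)_{\mu\in\cM}$ be given. By the proof of (b) there is an unstructured $E$ such that, modulo $\Pb_\mu\cA^{n\times n}$, the matrix $E_\mu$ equals $Y_\mu/2$ at the eigenvalues $\pm1$, equals $Y_\mu$ at the other $\mu\in\cM$, and vanishes at the eigenvalues outside $\cM$. Now $E+\widetilde E\in\Sb$. At $\mu=\pm1$ we have $(E+\widetilde E)_\mu=Y_\mu+\Pb_\mu X+X^\sharp\Pb_\mu$ for some $X$. At any other $\mu\in\cM$ the rational matrix
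\[
\widetilde E(\lambda)\Pb(\lambda)^{-1}=\big(\Pb(1/\lambda)^{-1}E(1/\lambda)\big)^T
\]
has no pole in the disc, so $(\widetilde E)_\mu\in\cA^{n\times n}\Pb_\mu$. This proves surjectivity.

By (\ref{lg}) with the target (\ref{target}), some $E\in\Sb$ of norm $O(\delta)$ produces the prescribed clusters at all $\mu\in\cM$. The remaining clusters are correct because both $\Omega$ and $\spec(\Pb+E)$ are symmetric.\eproof

\section{Structured backward error of an approximate spectrum}\label{sec:be}

\subsection{A formula for the backward error}

Fix an eigenvalue $\mu$ and a monic polynomial $q=\sum_{i=0}^Nc_iz^i$. The Newton diagram suggests the quantity
\[
\rho_\mu(q):=\max_{1\le j\le g}\ \max_{s_j\le i<s_{j-1}}|c_i|^{1/j}.
\]
At a skew point we need a second quantity. By Lemma~\ref{normal}, a maximal run of equal even partial multiplicities then has even length, say $k_{a+1}=\cdots=k_{a+2r}$. We call the run $(a,r)$ {\it critical} if $a$ is even. Let $\cC$ be the union of the sets $\{a,a+1,\ldots,a+2r\}$ over all critical runs. If $\mu$ is not a skew point, there are no critical runs and $\cC:=\emptyset$. An even number of odd partial multiplicities precede a critical run, so
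\begin{equation}\label{parity}
s_j\equiv N\pmod2\qquad(j\in\cC).
\end{equation}

Given complex numbers $p=(p_i)_{2i\in\cC}$, always with $p_0=1$, define $Q_j(p)$ for $j\in\cC$ by
\[
\sum_{j=0}^{2r}Q_{a+j}(p)\,w^j=\Big(\sum_{i=0}^rp_{a/2+i}\,w^i\Big)^2\qquad\text{for each critical run }(a,r).
\]
If two runs share an endpoint $j$, both give $Q_j(p)=p_{j/2}^2$. Let $\pi_\mu(q)$ be the infimum of all $\delta>0$ for which some $p$ satisfies
\begin{equation}\label{pi}
\begin{gathered}
|p_i|\le\delta^i\quad(2i\in\cC),\qquad|c_{s_j}-Q_j(p)|\le\delta^{j+1}\quad(j\in\cC),\\
c_0=Q_g(p)\quad\text{if }g\in\cC.
\end{gathered}
\end{equation}
Thus $\pi_\mu=0$ when $\cC=\emptyset$. Taking $p_{g/2}=\sqrt{c_0}$ if $g\in\cC$, and all other $p_i$ with $i\ge1$ equal to zero, shows that $\pi_\mu(q)\to0$ as $q\to z^N$. As an example, for partial multiplicities $(k,k)$ with $k$ even at a skew point,
\begin{equation}\label{kk}
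\pi_\mu(q)=\max\Big\{|c_0|^{1/2},\ \min_\pm|c_k\pm2\sqrt{c_0}|^{1/2}\Big\}.
\end{equation}

\begin{theorem}\label{main}
Let $\Sb\in\{\Sb_p,\Sb_{ap}\}$ and let $\Pb\in\Sb$ be regular. For all symmetric multisets $\Omega$ of $mn$ points sufficiently close to $\spec(\Pb)$,
\[
\eta(\Omega,\Pb)\asymp\max_\mu\rho_\mu(q_\mu),\qquad
\eta^\Sb(\Omega,\Pb)\asymp\max_\mu\max\{\rho_\mu(q_\mu),\pi_\mu(q_\mu)\}.
\]
Here $\mu$ runs over the distinct eigenvalues of $\Pb$, and the constants depend only on $\Pb$.
\end{theorem}

We prepare the proof by expanding $\det(D+xF)$ in a scalar $x$. Since $\det\Pi=1$,
\begin{equation}\label{expand}
\det(D+xF)=\det(Z+x\Pi^{-1}F)=\sum_{j=0}^gx^jz^{s_j}G_j(F),
\end{equation}
where $G_0=1$ and
\begin{equation}\label{G}
G_j(F):=\sum_{|I|=j}z^{\,k_1+\cdots+k_j-\sum_{i\in I}k_i}\det(\Pi^{-1}F)_{I,I}.
\end{equation}
All the exponents in (\ref{G}) are nonnegative. If $\mu=\pm1$ and $F$ is structured, then $z\mapsto-z$ multiplies (\ref{expand}) by $\kappa^g=(-1)^N$. In that case $G_j(F)$ has the parity of $N-s_j$.

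Let $F$ be structured and let $(a,r)$ be a critical run. The matrix
\[
K(w):=F_{[a+2r]}(0)+w\,(0_a\oplus J\oplus\cdots\oplus J)
\]
is skew-symmetric of even order. Define $p_i(F)$ by $\Pf K(w)=\sum_{i=0}^rp_{a/2+i}(F)w^{r-i}$. Then $p_i(F)$ is homogeneous of degree $i$ in $F(0)$. At either end of the run it equals $\Pf F_{[2i]}(0)$, so the definitions for adjacent runs agree and $p_0(F)=1$. At $z=0$ the sets $I$ that contribute to $G_{a+j}$, $0\le j\le2r$, are those with $\{1,\ldots,a\}\subseteq I\subseteq\{1,\ldots,a+2r\}$. Hence $\sum_jG_{a+j}(F)(0)w^{2r-j}=\det K(w)=(\Pf K(w))^2$, which says that
\begin{equation}\label{square}
G_j(F)(0)=Q_j(p(F))\qquad(j\in\cC).
\end{equation}

The main step is to show that parity and (\ref{square}) are the only restrictions on the $G_j$. Let $\mu=\pm1$ and $\ell\ge2$, and let $\cH$ be the space of structured $g\times g$ matrix polynomials of degree less than $2\ell$. Define $\Psi:\cH\to\C^M$ by listing
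\begin{itemize}
\item the numbers $p_i(F)$ with $i\ge1$ and $2i\in\cC$;
\item for $1\le j\le g$, the coefficients of $z^l$ in $G_j(F)$ with $0\le l<2\ell$ and $l\equiv N-s_j\pmod2$, omitting $l=0$ when $j\in\cC$.
\end{itemize}
By (\ref{parity}), $M=g\ell-\sum r$, where the sum is over the critical runs. The following lemma is proved in the appendix.

\begin{lemma}\label{solve}
There are a compact set $\mathcal K\subset\cH$ and a number $\beta>0$ with the following property. For every continuous $\zeta:\mathcal K\to\C^M$ with $\sup\|\zeta\|_2\le\beta$, the equation $\Psi(F)=\zeta(F)$ has a solution $F\in\mathcal K$.
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{main}: } By Lemma~\ref{local} we may work at one eigenvalue $\mu$. Write $q=q_\mu$.

{\it Lower bounds.} Suppose that $F$ realizes $q$ and $\|F\|\le\delta$, with $\delta$ small. Let $f=\sum f_iz^i$ and $v=\sum v_iz^i$ be as in (\ref{weier}). Since $\|G_j(F)\|=O(\delta^j)$, (\ref{expand}) gives $f_i=O(\delta^j)$ whenever $i<s_{j-1}$. The same bound holds for $c_i=\sum_{l\le i}v_{i-l}f_l$. Therefore $\rho_\mu(q)\le C\delta$. The same two expansions give
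\[
c_{s_j}=v_0\,G_j(F)(0)+O(\delta^{j+1}),\qquad c_0=v_0\,G_g(F)(0),\qquad v_0=1+O(\delta).
\]
If $\mu$ is a skew point and $F$ is structured, put $p_i:=\sqrt{v_0}\,p_i(F)$ for $i\ge1$, with the square root near $1$. By (\ref{square}), conditions (\ref{pi}) hold with $C\delta$ in place of $\delta$. Thus $\pi_\mu(q)\le C\delta$.

{\it Unstructured realization.} Let $\delta>\rho_\mu(q)$ be small. Write
\[
q=z^N+\sum_{j=1}^gz^{s_j}h_j,\qquad\deg h_j<k_j,\qquad\|h_j\|=O(\delta^j).
\]
Let $F'$ have first row $(\delta^{1-j}h_j)_{j=1}^g$, subdiagonal entries $-\delta$, and zeros elsewhere. Expansion along the first row gives $\det(Z+F')=q$. So $\Pi F'$ realizes $q$ and has norm $O(\delta)$.

{\it Structured realization.} Let $\mu=\pm1$ and let $\delta>\max\{\rho_\mu(q),\pi_\mu(q)\}$ be small. Choose $p$ as in (\ref{pi}). Put $e_j:=c_{s_j}-Q_j(p)$ for $j\in\cC$, and $e_j:=0$ otherwise. Then $e_0=e_g=0$ and $|e_j|\le\delta^{j+1}$. Let $x:=\delta/\tau$, where $\tau\in(0,1)$ will be fixed below, and define
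\[
u_j:=x^{-j}\big(h_j-e_j+e_{j-1}z^{k_j}\big)\quad(1\le j\le g),\qquad\widehat p_i:=x^{-i}p_i.
\]
This moves the defect $e_j$ from level $j$ to level $j+1$, where it is of the permitted size. The terms containing the $e_j$ telescope, so
\begin{equation}\label{qu}
q=z^N+\sum_{j=1}^gx^jz^{s_j}u_j,\qquad u_j(0)=Q_j(\widehat p\,)\quad(j\in\cC,\ j\ge1).
\end{equation}
By (\ref{parity}) and the parity of $q$, each $u_j$ has the parity of $N-s_j$. The coefficients of the $u_j$ and the numbers $\widehat p_i$, $i\ge1$, are $O(\tau)$.

Fix $\ell$ with $2\ell-2\ge N(g+1)$, and take $\mathcal K$ and $\beta$ from Lemma~\ref{solve}. For $F\in\mathcal K$ write $G_j(F)=G'_j(F)+z^{2\ell}G''_j(F)$ with $\deg G'_j(F)<2\ell$. Let $Y(F)$ be the remainder of
\[
x^{-g}z^{2\ell-2}\sum_{j=1}^gx^jz^{s_j}G''_j(F)
\]
on division by $q$. It is continuous in $F$ and has the parity of $N$. Multiplication by $z$ modulo $q$ is given by the companion matrix of $q$, whose $N$th power is $O(\delta)$. For $x\le1$ we therefore have $Y(F)=O(x^{-g}\delta^{g+1})=O(\delta)$, uniformly on $\mathcal K$.

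Now consider the equations
\begin{equation}\label{system}
p_i(F)=\widehat p_i,\qquad G'_j(F)=u_j\quad(1\le j<g),\qquad G'_g(F)=u_g-z^2Y(F).
\end{equation}
The polynomials on the right have the correct parities and degrees less than $2\ell$. For $j\in\cC$ the equation for the constant term follows from the equations for the $p_i$, by (\ref{square}) and (\ref{qu}). Hence (\ref{system}) has the form $\Psi(F)=\zeta(F)$ with $\zeta=O(\tau+\delta)$. Fix a sufficiently small $\tau$. Then for all small $\delta$ Lemma~\ref{solve} gives a solution $F\in\mathcal K$. For this $F$,
\[
\det(D+xF)\equiv z^N+\sum_{j=1}^gx^jz^{s_j}G'_j(F)+x^gz^2Y(F)=q\equiv0\pmod q.
\]
The determinant has exactly $N$ zeros in the disc, and the $N$ roots of $q$ lie there. So the structured matrix $xF$ realizes $q$, and $\|xF\|=O(\delta)$.

The two realizations and Lemma~\ref{local}(b),(c) prove the upper bounds in the theorem. In particular $\eta$ and $\eta^\Sb$ are small near $\spec(\Pb)$, so Lemma~\ref{local}(a) applies and gives the lower bounds.\eproof

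\subsection{Comparison of structured and unstructured backward errors}

If there is no critical run at $\mu$, or if $\mu$ is not an eigenvalue, put $\alpha_\mu:=1$. Otherwise let $(a,r)$ be the critical run with the smallest $a$, and put
\begin{equation}\label{alpha}
\alpha_\mu:=\frac{\nu}{\nu+1},\qquad
\nu:=\begin{cases}a+1&\text{if }a>0,\\ r+1&\text{if }a=0\text{ and }2r<g,\\ r&\text{if }a=0\text{ and }2r=g.\end{cases}
\end{equation}
Finally let $\alpha(\Pb):=\min\{\alpha_1,\alpha_{-1}\}$. Table~\ref{tab:alpha} lists some cases.

\begin{table}[h]
\begin{center}\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||c|c|c|c|c|}\hline
$(k_1,\ldots,k_g)$&$(2,2)$&$(2,2,1)$&$(2,2,2,2)$&$(5,3,2,2)$&$(3,2,2)$\\\hline
$\alpha_\mu$&$1/2$&$2/3$&$2/3$&$3/4$&$1$\\\hline
\end{tabular}
\caption{\label{tab:alpha}Exponents at a skew point.}
\end{center}
\end{table}

\begin{lemma}\label{exponent}
If $\rho_\mu(q)\le1$ then $\pi_\mu(q)\le C\rho_\mu(q)^{\alpha_\mu}$. If $\alpha_\mu<1$, then for all small $\eps>0$ there is a monic polynomial $q^\eps$ of degree $N$, with the parity of $N$, such that $\rho_\mu(q^\eps)=\eps$ and $\pi_\mu(q^\eps)\ge c\,\eps^{\alpha_\mu}$.
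\end{lemma}

\pf We may assume $\cC\ne\emptyset$. Let $\eps:=\rho_\mu(q)$. If $g\in\cC$, put $p_{g/2}:=\sqrt{c_0}$. If $a>0$, put $p_{a/2}:=\sqrt{c_{s_a}}$. If $a=0$, define $p_1,\ldots,p_{\nu-1}$ successively by
\[
2p_j=c_{s_j}-\sum_{0<i<j}p_ip_{j-i}.
\]
By (\ref{alpha}) no $p_i$ is defined twice. Set the remaining $p_i$, $i\ge1$, equal to zero. Then $p_i=O(\eps^i)$, and $c_{s_j}=Q_j(p)$ for those $j\in\cC$ with $j<\nu$ or $j=g$. For the other $j\in\cC$ we have $j\ge\alpha_\mu(j+1)$, so
\[
|c_{s_j}-Q_j(p)|\le C\eps^j\le C(\eps^{\alpha_\mu})^{j+1}.
\]
This proves the upper bound.

In the first two cases of (\ref{alpha}) let $q^\eps:=z^N+\eps^\nu z^{s_\nu}$, and in the third let $q^\eps:=z^N+\eps^g$. Then $\rho_\mu(q^\eps)=\eps$, and the parity is correct by (\ref{parity}). Suppose that (\ref{pi}) holds for $q^\eps$ with $\delta\le1$, and put
\[
t(w)=\sum_{i=0}^rt_iw^i,\qquad t_i:=\delta^{-a/2-i}p_{a/2+i}.
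\]

If $a>0$, then $t^2=(\eps/\delta)^\nu w+O(\delta)$ coefficientwise. The squares of the polynomials of degree at most $r$ form a closed cone that does not contain $w$. Hence $(\eps/\delta)^\nu\le C\delta$.

If $a=0$, then $t_0=1$ and the coefficients of $w,\ldots,w^r$ in $t^2$ are $O(\delta)$. By induction $t_1,\ldots,t_r$ are $O(\delta)$. When $2r<g$, the coefficient of $w^{r+1}$ now gives $(\eps/\delta)^{r+1}\le C\delta$. When $2r=g$, the last condition in (\ref{pi}) gives $(\eps/\delta)^r=|t_r|\le C\delta$.

In each case $\eps^\nu\le C\delta^{\nu+1}$, as required.\eproof

\begin{theorem}\label{holder}
Let $\Sb\in\{\Sb_p,\Sb_{ap}\}$ and let $\Pb\in\Sb$ be regular. There are $\eps_0,C>0$, depending on $\Pb$, such that every symmetric $\Omega$ with $\eta(\Omega,\Pb)\le\eps_0$ satisfies
\[
\eta(\Omega,\Pb)\le\eta^\Sb(\Omega,\Pb)\le C\,\eta(\Omega,\Pb)^{\alpha(\Pb)}\le C\,\eta(\Omega,\Pb)^{1/2}.
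\]
If $\alpha(\Pb)<1$, there are symmetric multisets $\Omega_\eps$ with $\eta(\Omega_\eps,\Pb)\asymp\eps$ and $\eta^\Sb(\Omega_\eps,\Pb)\asymp\eps^{\alpha(\Pb)}$ as $\eps\to0$.
\end{theorem}

\pf A multiset with small $\eta$ is close to $\spec(\Pb)$, so the bounds follow from Theorem~\ref{main} and Lemma~\ref{exponent}. For $\Omega_\eps$, take the cluster polynomial $q^\eps$ at a point where $\alpha_\mu=\alpha(\Pb)$, and leave the other eigenvalues unchanged.\eproof

In particular, $\eta^\Sb\asymp\eta$ near $\spec(\Pb)$ if and only if, at each skew point, every even partial multiplicity is exceeded by an odd number of partial multiplicities. The worst exponent $1/2$ occurs if and only if some skew point carries exactly two Jordan blocks and these have the same even size. The smallest such case can be checked by hand.

\begin{example}\rm
Let $\Pb(\lambda)=(\lambda-1)^2J\in\Sb_{ap}$. The spectrum of $\Pb(\lambda)+\eps(\lambda+1)^2I$ is symmetric and has cluster polynomial $z^4+\eps^2$. Every $2\times2$ quadratic in $\Sb_{ap}$ has the form $(a\lambda^2+b\lambda+a)J+(\lambda^2-1)S$ with $S=S^T$. Its local expression at $1$ has determinant
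\[
(u+vz^2)^2+16z^2\det S,\qquad u=2a+b,\quad v=2a-b.
\]
Near $\Pb$ we have $v\approx4$. The determinant is a multiple of $z^4+\eps^2$ only if $u=\pm\eps v$ and $|\det S|=\eps|v|^2/8$. This forces $\|S\|_2\ge c\sqrt\eps$.
\end{example}

\begin{remark}\rm
Theorem~\ref{holder} has no analogue for the conjugate transpose, because of the familiar effect of the sign characteristic. For $A$ near $I_2$ the eigenvalues of $A+\lambda A^H$ have the form $-x^HAx/\overline{x^HAx}$, so they are unimodular. Yet the spectrum of $\diag(\lambda+t,\lambda+1/t)$, with real $t\ne1$ near $1$, is invariant under $\lambda\mapsto1/\bar\lambda$ and lies off the unit circle.
\end{remark}

We now show that the constant in the linear bound need not stay bounded as $\Pb$ varies.

\begin{theorem}\label{nonunif}
Let $\Pb\in\Sb$ be regular, with partial multiplicities $(6,6)$ at a symmetric point $\mu$. For small $t>0$ there are regular $\Pb_t\in\Sb$, with $\Pb_t\to\Pb$ as $t\to0$, and symmetric multisets $\Omega_t$ such that
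\[
\eta(\Omega_t,\Pb_t)\le Ct^3,\qquad\eta^\Sb(\Omega_t,\Pb_t)\ge ct^{5/2}.
\]
\end{theorem}

\pf Here $D=z^6I_2$. Put
\[
M_t(z):=\begin{bmatrix}z^6&t^2z^2\\t^2z^2&z^6+tz^4\end{bmatrix},\qquad q_t:=\det(M_t+t^3J)=\det M_t+t^6.
\]
Applying (\ref{lg}) to $\Phi^\Sb$ gives $\Pb_t=\Pb+O(t)$ in $\Sb$ and $W_t=U+O(t)$ with $W_t^\sharp(\Pb_t)_\mu W_t=M_t\oplus D_0$. Next apply (\ref{lg}) to $\Phi$ at the point $(\Pb_t-\Pb,0)$, changing only the $\mu$-component of the value, by $(W_t^\sharp)^{-1}(t^3J\oplus0)W_t^{-1}$. We get a polynomial within $Ct^3$ of $\Pb_t$. Its spectrum $\Omega_t$ has cluster polynomial $q_t$ at $\mu$ and agrees with $\spec(\Pb_t)$ elsewhere. Since $q_t$ is even, $\Omega_t$ is symmetric.

Suppose that $\eta^\Sb(\Omega_t,\Pb_t)=o(t^{5/2})$ along a sequence $t\to0$. A Schur complement, as in Lemma~\ref{local}(a), gives $F=F^\sharp$ with $\|F\|=o(t^{5/2})$ and $\det(M_t+F)=uq_t$. By (\ref{weier}), $\|u-1\|\to0$. The odd part of $F$ is skew-symmetric and the even part is symmetric. So, uniformly for $|w|\le1$,
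\[
t^{-3}F(\sqrt t\,w)=S+S'(w)+k(w)J,
\]
where $S=o(t^{-1/2})$ is constant and symmetric, $S'(w)=o(t^{1/2})$ is symmetric, and $k(w)=o(1)$. We have $M_t(\sqrt t\,w)=t^3M_1(w)$, and $\det(X+kJ)=\det X+k^2$ for symmetric $2\times2$ matrices $X$. Dividing $\det(M_t+F)=uq_t$ by $t^6$ therefore gives $\det(M_1(w)+S)=\det M_1(w)+1+o(1)$, that is,
\[
(S_{11}+S_{22})w^6+S_{11}w^4-2S_{12}w^2+\det S=1+o(1).
\]
Thus $S\to0$ and $\det S\to1$, a contradiction.\eproof

The theorem applies to the $6\times6$ $T$-palindromic quadratic $(\lambda^2+1)I-\lambda B$, where $B$ is complex symmetric with two Jordan blocks of size $3$ at the eigenvalue $2$. In that case $\alpha(\Pb_t)=1$ for every $t$, while $\eta^\Sb(\Omega_t,\Pb_t)/\eta(\Omega_t,\Pb_t)\to\infty$.

\section{Structured backward error and strong linearizations}\label{sec:lin}

A strong linearization of the regular polynomial $\Pb$ is a regular $mn\times mn$ pencil $\Lb$ with the same finite and infinite eigenvalues and the same partial multiplicities. Suppose that $\Lb\in\Sb'$, where $\Sb'$ is the space of $T$-palindromic or of $T$-anti-palindromic pencils. A strongly backward stable pencil solver returns $\spec(\Lb+\Delta\Lb)$ for a small $\Delta\Lb\in\Sb'$. The worst structured backward error that this can cause for $\Pb$ is
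\[
\Gamma_\Lb(\eps):=\sup\big\{\eta^\Sb(\spec(\Lb+\Delta\Lb),\Pb):\ \Delta\Lb\in\Sb',\ \nrm{\Delta\Lb}\le\eps\big\}.
\]
The space $\Sb'$ has exactly one symmetric point $\mu_\Lb$. It is $1$ for $T$-palindromic pencils and $-1$ for $T$-anti-palindromic pencils. In this section constants may also depend on $\Lb$, and $\alpha_\mu$ always refers to $\Pb$.

\begin{theorem}\label{lin}
Let $\Pb\in\Sb$ be regular, let $\Lb\in\Sb'$ be a strong linearization of $\Pb$, and put $\mu:=\mu_\Lb$. If $\mu$ is a skew point for $\Sb$ and $\Pb$ has an even partial multiplicity at $\mu$, then $\frac12\le\alpha_\mu<1$ and
\[
\Gamma_\Lb(\eps)\asymp\eps^{\alpha_\mu}\qquad(\eps\to0).
\]
In all other cases $\Gamma_\Lb(\eps)=O(\eps)$.
\end{theorem}

\pf We apply Theorem~\ref{main} to both $\Pb$ and $\Lb$. They have the same local variables, cluster polynomials and functions $\rho$. Let $\Omega=\spec(\Lb+\Delta\Lb)$ with $\Delta\Lb\in\Sb'$ and $\nrm{\Delta\Lb}\le\eps$. Then $\Omega$ is symmetric and all the values of $\rho$ are $O(\eps)$. The point $-\mu$ is skew for $\Sb'$, so there the function $\pi$ of $\Pb$ is either zero or equal to that of $\Lb$. In both cases its value is $O(\eps)$. At $\mu$, Lemma~\ref{exponent} bounds the function $\pi$ of $\Pb$ by $C\eps^{\alpha_\mu}$. Hence $\Gamma_\Lb(\eps)\le C\eps^{\alpha_\mu}$. This proves the last assertion, since $\alpha_\mu=1$ in those cases.

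Now suppose that $\mu$ is skew for $\Sb$. By Lemma~\ref{normal} for $\Pb$, the even partial multiplicities at $\mu$ come in equal pairs. By the same lemma for $\Lb$, so do the odd ones. Thus every maximal run of equal even partial multiplicities is critical, and $\alpha_\mu<1$ as soon as there is one. Let $\Omega$ have the cluster polynomial $q^t$ of Lemma~\ref{exponent} at $\mu$ and agree with $\spec(\Pb)$ elsewhere. Since $\mu$ is symmetric for $\Sb'$, Theorem~\ref{main} gives $\eta^{\Sb'}(\Omega,\Lb)\le Ct$ and $\eta^\Sb(\Omega,\Pb)\ge ct^{\alpha_\mu}$. Take $t=\eps/(2C)$.\eproof

\begin{table}[h]
\begin{center}\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}\hline
$\Sb$&$m$&$\Lb$ $T$-palindromic&$\Lb$ $T$-anti-palindromic\\\hline\hline
$\Sb_p$&even&$1$&$1$\\\cline{2-4}
&odd&$1$&$\alpha_{-1}$\\\hline
$\Sb_{ap}$&odd&$\alpha_1$&$1$\\\cline{2-4}
&even&$\alpha_1$&$\alpha_{-1}$\\\hline
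\end{tabular}
\caption{\label{tab:lin}The exponent of $\eps$ in the bound for $\Gamma_\Lb(\eps)$, when $\Lb$ exists.}
\end{center}
\end{table}

Table~\ref{tab:lin} shows that the exponent depends on the structure of $\Lb$ and not on its construction. For a $T$-palindromic polynomial of even degree either structure gives a linear bound. For odd degree a linear bound is obtained by keeping the structure of $\Pb$, in agreement with \cite{dpv}. In the remaining case there may be no good choice, and the loss need not be confined to special errors.

\begin{corollary}\label{none}
The $4\times4$ $T$-anti-palindromic quadratic
\[
\Pb(\lambda)=(\lambda-1)^2J\oplus(\lambda+1)^2J
\]
has both $T$-palindromic and $T$-anti-palindromic strong linearizations. For every such linearization $\Lb\in\Sb'$ there is a nonzero quadratic form $\chi$ on $\Sb'$ such that, for each fixed $E\in\Sb'$ with $\chi(E)\ne0$,
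\[
\eta^\Sb(\spec(\Lb+\eps E),\Pb)\asymp\eps^{1/2}\qquad(\eps\to0^+),
\]
with constants depending on $\Lb$ and $E$.
\end{corollary}

\pf The eigenvalues of $\Pb$ are $1$ and $-1$, each with partial multiplicities $(2,2)$. Let $B$ be a $4\times4$ matrix with one Jordan block of size $2$ at each of $1$ and $-1$. The pencils
\[
\begin{bmatrix}0&\lambda I-B\\\pm(I-\lambda B^T)&0\end{bmatrix}
\]
are strong linearizations of $\Pb$ with the two structures.

Now let $\Lb$ be arbitrary, and let $z^4+c_2z^2+c_0$ be the cluster polynomial of $\spec(\Lb+\Delta\Lb)$ at $\mu_\Lb$. Its coefficients are holomorphic in $\Delta\Lb\in\Sb'$ near $0$. By Theorem~\ref{main}, $c_2=O(\nrm{\Delta\Lb})$ and $c_0=O(\nrm{\Delta\Lb}^2)$. Hence
\[
c_2^2-4c_0=\chi(\Delta\Lb)+O(\nrm{\Delta\Lb}^3)
\]
for a quadratic form $\chi$. This form is nonzero, because by Theorem~\ref{main} the polynomial $z^4+\eps^2$ is attained with $\Delta\Lb\in\Sb'$ of norm $O(\eps)$.

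Let $\Delta\Lb=\eps E$ with $\chi(E)\ne0$. The two numbers $|c_2\pm2\sqrt{c_0}|$ are $O(\eps)$ and their product is at least $c\eps^2$, so each is at least $c\eps$. The lower bound follows from (\ref{kk}) and Theorem~\ref{main}, and the upper bound from Theorem~\ref{lin}.\eproof

\section{Conclusion}

For a fixed regular $T$-palindromic or $T$-anti-palindromic polynomial, the structured backward error of a nearby symmetric spectrum is governed by the Newton diagram and, at skew points, by the distance of certain edge polynomials from perfect squares. This gives the exact exponent relating it to the unstructured backward error, which is never below $1/2$, and it decides which structured strong linearizations transmit structured errors linearly. All our constants depend on the polynomial. We have not settled whether $\eta^\Sb\le C\eta^{1/2}$ holds for $\nrm{\Pb}=1$ and small $\eta$ with constants depending only on $m$ and $n$. Theorem~\ref{holder} shows that no larger exponent is possible in general.

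\appendix
\section{Appendix}

We prove Lemma~\ref{solve}. Recall that $\mu=\pm1$ and that $D$ consists of single and double blocks. For $F\in\cH$ and $1\le j\le g$ define $m_j(F)$ as follows. If $j$ is the last index of a block, then $m_j(F):=\det F_{[j]}$. If $j$ is the first index of a double block, then $m_j(F)$ is the coefficient of $w$ in $\det\big(F_{[j+1]}+w(0_{j-1}\oplus J)\big)$.

\begin{lemma}\label{dim}
The set $\cZ:=\{F\in\cH:\ m_j(F)\equiv0\bmod z^{2\ell}\text{ for }1\le j\le g\}$ has a point at which its local codimension in $\cH$ is at least $M$.
\end{lemma}

\pf If $j$ is the last index of a block, let $\cZ_j$ be the set defined by the first $j$ congruences in the space of structured $j\times j$ polynomials of degree less than $2\ell$. We construct points $H_j\in\cZ_j$, one block at a time, by bordering. They will have the following properties.
\begin{itemize}
\item[(i)] For some index $v$, row $v$ and column $v$ of $H_j$ vanish. Let $d$ be the determinant of the matrix left after deleting them.
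\item[(ii)] If $\kappa=1$ or $j$ is odd, then $d=\pm1$. If $\kappa=-1$ and $j$ is even, then $d=\pm z$, and for some $u\ne v$ the only nonzero entry in row and column $u$ is the diagonal entry $z$.
\end{itemize}

Let the next block end at $j'\in\{j+1,j+2\}$, and consider the projection $\cZ_{j'}\to\cZ_j$, $F\mapsto F_{[j]}$. The local dimension of $\cZ_{j'}$ at $H_{j'}$ is at most that of $\cZ_j$ at $H_j$ plus that of the fibre at $H_{j'}$. A double block belongs to a critical run exactly when $\kappa=-1$ and $j$ is even. Since $M=g\ell-\sum r$, it suffices to show that, in the space of new entries, the fibre has local codimension at least
\[
\begin{cases}\ell&\text{for a single block},\\2\ell-1&\text{for a double block with $\kappa=-1$ and $j$ even},\\2\ell&\text{for any other double block}.\end{cases}
\]
A diagonal entry has $\ell$ free coefficients, and an entry above the diagonal has $2\ell$.

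{\it First block, single.} The condition $F_{11}=0$ has codimension $\ell$. Take $H_1=0$, so that $d=1$.

{\it First block, double.} For $F_{[2]}=\left[\begin{smallmatrix}h&b\\\kappa b^\sharp&h'\end{smallmatrix}\right]$ we have $m_1=b-\kappa b^\sharp$ and $m_2=hh'-\kappa bb^\sharp$. Take $H_2=\diag(0,d)$, with $d=1$ if $\kappa=1$ and $d=z$ if $\kappa=-1$. The linear parts of $m_1$ and $m_2$ at $H_2$ are $b-\kappa b^\sharp$ and $dh$. Modulo $z^{2\ell}$ their coefficients give $2\ell$ independent linear forms if $d=1$, and $2\ell-1$ if $d=z$.

{\it Later single block.} Let $b$ be the entry in position $(v,j+1)$. On the fibre, $m_{j+1}=-\kappa d\,bb^\sharp$. For $d=\pm1$ and for $d=\pm z$ alike, this vanishes modulo $z^{2\ell}$ if and only if $z^\ell$ divides $b$. So the fibre has codimension $\ell$. If $\kappa=1$, take $H_{j+1}=H_j\oplus1$. If $\kappa=-1$ and $j$ is odd, take $H_{j+1}=H_j\oplus z$. If $\kappa=-1$ and $j$ is even, put $1$ in position $(u,j+1)$, $-1$ in position $(j+1,u)$, and zeros in the other new positions. This replaces the summand $z$ by $\left[\begin{smallmatrix}z&1\\-1&0\end{smallmatrix}\right]$. In all three cases (i) and (ii) hold with the same $v$.

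{\it Later double block.} Let $b$, $b'$ and $h$ be the entries in positions $(v,j+1)$, $(v,j+2)$ and $(j+1,j+1)$. Eliminate the submatrix of determinant $d$ from $F_{[j+2]}+w(0_j\oplus J)$, working over $\C(z)$. The Schur complement is
\[
\begin{bmatrix}0&b&b'\\\kappa b^\sharp&*&*+w\\\kappa b'^\sharp&*-w&*\end{bmatrix},
\]
where the stars do not involve $w$. Hence $m_{j+1}=\kappa d\,(bb'^\sharp-b^\sharp b')$ on the fibre.

Define $H_{j+2}$ by putting $1$ in position $(v,j+2)$, $\kappa$ in position $(j+2,v)$, and zeros in the other new positions. It lies in $\cZ_{j+2}$ and satisfies (i) and (ii), with $j+1$ in place of $v$ and $-\kappa d$ in place of $d$. At this point the linear parts of $m_{j+1}$ and $m_{j+2}$ in the new entries are
\[
\kappa d\,(b-b^\sharp)\qquad\text{and}\qquad-\kappa d\,h.
\]
Modulo $z^{2\ell}$ they give $2\ell$ independent linear forms if $d=\pm1$, and $2\ell-2$ if $d=\pm z$. In the latter case $\Pf F_{[j+2]}(0)$ also vanishes on the fibre, since its square is $m_{j+2}(F)(0)$. The matrix $H_{j+2}(0)$ has zero rows and columns $u$ and $j+1$, and the complementary submatrix is invertible. So the linear part of this Pfaffian is a nonzero multiple of $F_{u,j+1}(0)$. This gives one more independent form, for a total of $2\ell-1$.\eproof

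\noindent{\bf Proof of Lemma~\ref{solve}: } Number the blocks of $D$ consecutively, and let $n_i$ be the number of the block containing the index $i$. Put $N_j:=n_1+\cdots+n_j$ and $\Theta:=\diag(\theta^{n_1},\ldots,\theta^{n_g})$, where $\theta>0$. The matrix $\Theta$ commutes with $\Pi$, and $F\mapsto\Theta F\Theta$ preserves $\cH$. This substitution multiplies the term of (\ref{G}) indexed by $I$ by $\theta^{2\sum_{i\in I}n_i}$.

Among sets of size $j$ the smallest value of $\sum_{i\in I}n_i$ is $N_j$. It is attained only by $\{1,\ldots,j\}$ and, if $j$ begins a double block, by $\{1,\ldots,j-1,j+1\}$. For these sets the power of $z$ in (\ref{G}) is $z^0$. Similarly, for a critical run $(a,r)$, the number $p_{a/2+i}(F)$ is the sum of the Pfaffians of $F(0)_{I,I}$ over the sets $I$ made up of $\{1,\ldots,a\}$ and $i$ double blocks of the run. Consequently, as $\theta\to0$,
\[
\theta^{-2N_j}G_j(\Theta F\Theta)\to m_j(F),\qquad\theta^{-N_{2i}}p_i(\Theta F\Theta)\to\Pf F_{[2i]}(0),
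\]
uniformly on bounded subsets of $\cH$. In other words, $\Sigma_\theta\Psi(\Theta F\Theta)\to\Psi_0(F)$ for positive diagonal matrices $\Sigma_\theta$, where $\Psi_0$ is formed like $\Psi$ from the $m_j$ and these leading Pfaffians.

For $j\in\cC$, $j\ge1$, we have
\[
m_j(F)(0)=\begin{cases}(\Pf F_{[j]}(0))^2&\text{if $j$ is even},\\2\Pf F_{[j-1]}(0)\,\Pf F_{[j+1]}(0)&\text{if $j$ is odd},\end{cases}
\]
where the empty Pfaffian is $1$. Therefore the zero set of $\Psi_0$ is exactly $\cZ$.

Let $H$ be the point given by Lemma~\ref{dim}. A generic $M$-dimensional affine subspace through $H$ meets $\cZ$ in a set in which $H$ is isolated. An isolated zero of a holomorphic map $\C^M\to\C^M$ has positive local degree \cite[Appendix B]{mil}. So this subspace contains a closed ball $\mathcal B$ around $H$ such that $\Psi_0$ has no zero on $\partial\mathcal B$ and has positive Brouwer degree on $\mathcal B$ with respect to $0$. By uniform convergence, the same holds for $F\mapsto\Psi(\Theta F\Theta)$ with a fixed small $\theta$. Put
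\[
\mathcal K:=\Theta\mathcal B\Theta,\qquad\beta:=\tfrac12\min_{F\in\partial\mathcal B}\|\Psi(\Theta F\Theta)\|_2.
\]
If $\sup\|\zeta\|_2\le\beta$, the homotopy $\Psi-t\zeta$, $0\le t\le1$, has no zero on $\Theta(\partial\mathcal B)\Theta$. Hence $\Psi-\zeta$ has nonzero degree, and it vanishes somewhere in $\mathcal K$.\eproof

\end{document}
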